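# A Sharp Lower Bound for Attaining the Optimality Conditions of n-Set Functions on Convex Subfamilies

Claude

*Autonomous unpublished manuscript*

Let $S$ be a convex subfamily of $\Gamma^n$, where $(X,\Gamma,\mu)$ is finite, atomless, and separable. We consider convex vector-valued $n$-set functions on $S$ whose first order remainders have order $1+\alpha$, $0<\alpha\le1$, and whose derivatives are $\alpha$-Hölder continuous in $L_q$, $1\le q\le\infty$. Put $\theta=\min\{1/2,\,1-1/q\}$. A closed convex subfamily is constructed on which no method, even a randomized one, can guarantee an error below a constant times $N^{-\alpha-\theta}$ in the Kuhn–Tucker conditions after $N$ evaluations of the functions and their derivatives. A randomized method attains this order in expectation on every convex subfamily; if there are inequality constraints, it requires that a Kuhn–Tucker multiplier exist and that a bound for it be known. For $\alpha=1$ and $q\ge2$ the exact worst-case order is thus $N^{-3/2}$.

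## 1. Introduction

Differentiability and convexity for functions of a measurable set were introduced by Morris [13], and Corley [3] carried them over to functions of $n$ sets. Lin [12] treated vector-valued functions on convex subfamilies. As in [12], we let $(X,\Gamma,\mu)$ be a finite atomless measure space whose $L_1$ is separable, with $\mu(X)>0$. For a nonempty convex subfamily $S\subset\Gamma^n$ and functions $F\colon S\to\mathbb R^p$ and $G\colon S\to\mathbb R^m$, our problem is

$$\text{minimize } F(V)\quad\text{subject to } V\in S,\ G(V)\leqq0. \tag{P}$$

For convex differentiable data, Kuhn–Tucker conditions characterize the proper solutions of (P) when $S=\Gamma^n$ and a constraint qualification holds [12, Theorem 3.11]. They are sufficient for Pareto optimality on every convex subfamily [12, Theorem 3.18]. In these theorems a convex subfamily behaves like an ordinary convex set. We ask how far the analogy can be made quantitative: how nearly can the conditions be met after $N$ evaluations of the data and their derivatives?

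A convex function with remainder of order $1+\alpha$ on a bounded closed convex subset of a Hilbert space can be minimized with error $O(N^{-(1+3\alpha)/2})$ [14, 16]. We show that this rate is impossible for (P). There is one closed convex subfamily on which, for the classes of Definition 2.2, neither the error in the conditions nor the error in the objective can be guaranteed below $10^{-4}N^{-\alpha-\theta}$ (Theorem 3.3). This holds even for randomized methods that may evaluate a convex extension at $[0,1]$-valued functions. We then show that no convex subfamily is worse, for randomized methods that know a multiplier bound when $m>0$ (Theorem 3.9). For $\alpha=1$ the exact order is $N^{-1}$ if $q=1$, $N^{-2+1/q}$ if $1<q<2$, and $N^{-3/2}$ if $q\ge2$. The Hilbert space rate is $N^{-2}$.

Descent methods for differentiable set functions have been studied in binary optimal control [8], but we know of no published sharp bounds for general convex subfamilies. The closest lower bounds are those of Guzmán and Nemirovski [7], extended to randomized methods in [4]. On an $\ell_r$ ball, $2\le r<\infty$, they give the exponent $\alpha+(1+\alpha)/r$. Our exponent, with $r$ conjugate to $q$, is $\alpha+1/r$. The recent lower bounds [6, 17] restrict access to the feasible set, whereas here $S$ is completely known.

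The lower bound uses the shifted maximum of Nemirovski and Yudin [15] with random directions, as in [4]. The upper bound uses an accelerated step of the kind found in [1, 14]. The new ingredients are the subfamily of Lemma 3.1 and a random substitute for Morris sequences, which exists in every convex subfamily (Lemma 3.6).

## 2. Preliminaries

We identify $(\Omega_1,\dots,\Omega_n)\in\Gamma^n$ with a subset of $X\times\{1,\dots,n\}$, and we normalize the natural measure on this space to a probability measure $\nu$. Norms and the pairing $\langle f,u\rangle=\int fu\,d\nu$ refer to $\nu$. Sets are taken modulo null sets and are identified with their characteristic functions. Then $\|V-W\|_1$ is equivalent to the metric of [12]. Up to the normalizing factor, the $n$ partial derivatives of a real-valued function at $V$ form one function $f_V\in L_1$.

For a set $V$ and $0\le u\le1$ we have

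$$\|u-V\|_1=\nu(V)+\langle1-2V,u\rangle. \tag{1}$$

Thus the distance to a set is affine and $w^*$-continuous in $u$.

DEFINITION 2.1 [12]. A *Morris sequence* for $(V,W,\tau)$, $0\le\tau\le1$, is a sequence $U_l=A_l\cup B_l\cup(V\cap W)$ with $A_l\to\tau\chi_{W\setminus V}$ and $B_l\to(1-\tau)\chi_{V\setminus W}$ in the $w^*$-topology of $L_\infty$. A subfamily $S$ is *convex* if it contains such a sequence for all $V,W\in S$ and all $\tau$. A function $F$ on $S$ is *convex* if the sequence can be chosen with $\limsup F(U_l)\leqq(1-\tau)F(V)+\tau F(W)$.

A Morris sequence converges in the $w^*$-topology to $(1-\tau)V+\tau W$. By (1), $\|U_l-V\|_1\to\tau\|W-V\|_1\le\tau$. The $w^*$-closure $\bar S$ of a convex subfamily is convex and $w^*$-compact.

DEFINITION 2.2. Let $0<\alpha\le1$ and $1\le q\le\infty$. The class $\mathcal F_{\alpha,q}(S)$ consists of the functions $F\colon S\to\mathbb R$, each with a specified choice of derivatives $f_V\in L_1$, such that for all $V,W\in S$,

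$$0\le F(W)-F(V)-\langle f_V,W-V\rangle\le\|W-V\|_1^{1+\alpha}, \tag{2}$$

$$\|f_W-f_V\|_q\le\|W-V\|_1^\alpha. \tag{3}$$

We always write $\theta=\min\{1/2,1-1/q\}$.

The left side of (2) is the gradient inequality of differentiable convex set functions (cf. [12, Lemma 3.3]). The class is closed under convex combinations, and it decreases as $q$ increases. For $F$ in the class and $u\in\bar S$, put

$$\ell_V(u)=F(V)+\langle f_V,u-V\rangle,\qquad \tilde F(u)=\sup_{V\in S}\ell_V(u).$$

The function $\tilde F$ is finite and convex, and it agrees with $F$ on $S$.

LEMMA 2.3. *If $F\in\mathcal F_{\alpha,q}(S)$, $V,W\in S$, $0\le\tau\le1$, and $u=(1-\tau)V+\tau W$, then $\tilde F(u)\le\ell_V(u)+\tau^{1+\alpha}$.*

*Proof.* Along a Morris sequence in $S$ we have $\ell_{V'}(U_l)\le F(U_l)\le\ell_V(U_l)+\|U_l-V\|_1^{1+\alpha}$ for each $V'\in S$. Let $l\to\infty$ and take the supremum over $V'$. ∎

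DEFINITION 2.4. Let $f^j_V$ and $g^j_V$ be the derivatives of $F_j$ and $G_j$. Fix $\lambda\in\operatorname{int}\mathbb R^p_+$ with $\sum\lambda_j=1$. The *defect* $D(V,v)$ of a pair $V\in S$, $v\in\mathbb R^m_+$ is the largest of the numbers

$$\sup_{W\in S}\Big\langle\sum_j\lambda_jf^j_V+\sum_jv_jg^j_V,\;V-W\Big\rangle,\qquad-\sum_jv_jG_j(V),\qquad G_1(V),\dots,G_m(V).$$

The defect is nonnegative. It vanishes exactly when the Kuhn–Tucker conditions (12)–(14) of [12] hold on $S$, in the summed form of [12, Remark 3.12].

DEFINITION 2.5. An *evaluation* at $V\in S$ returns the values and derivatives of all the data at $V$. A *method with $N$ evaluations* chooses at most $N$ members of $S$ successively for evaluation and then produces an output. Each choice may depend arbitrarily on $S$, $\alpha$, $q$, $N$, and the earlier answers. A *randomized* method also depends on a random seed, measurably for each fixed problem. Only evaluations are counted.

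## 3. Main Results

We begin with the subfamily. Its members are obtained by choosing, at each time $t\in[0,1]$, one set from a fixed countable list.

LEMMA 3.1. *There is a convex subfamily $S_*\subset\Gamma^n$, closed in the metric of $\Gamma^n$, with the following property. For every odd $K$ and every $q\in[1,\infty]$ there are $\sigma_{k,i}\in L_\infty$ $(1\le k\le K,\ i\ge1)$ such that*

(a) *$\|\sigma_{k,i}\|_q\le7K^\theta$, and for each $k$ the sequence $(\sigma_{k,i})_i$ is orthogonal and bounded in $L_2$;*

(b) *$\langle\sigma_{k,i},V\rangle\ge-1$ and $|\langle\sigma_{k,i},V-W\rangle|\le4\|V-W\|_1$ for all $V,W\in S_*$;*

(c) *for every $I=(i_1,\dots,i_K)$ there is $W_I\in S_*$ with $\langle\sigma_{k,i_k},W_I\rangle=-1$ for all $k$.*

*Proof.* By the isomorphism theorem for separable atomless measure algebras [9, §41], we may assume that $\nu$ is Lebesgue measure on $[0,1]\times Z$, where $Z=[0,1]$.

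For each odd $K$ take two groups of random variables on $Z$. Each group consists of symmetric signs $r_{k,i}$ $(1\le k\le K,\ i\ge1)$, symmetric signs $\varepsilon_I$ $(I\in\mathbb N^K)$, and a variable $\kappa$ uniform on $\{1,\dots,K\}$. All variables in all groups are independent.

In the first group, which serves for $q\le2$, put

$$A_I=\{r_{\kappa,i_\kappa}=-1\}\cap\{\varepsilon_I=1\},\qquad\sigma_{k,i}=4K\chi_{\{\kappa=k\}}r_{k,i}.$$

Then $\|\sigma_{k,i}\|_q=4K^{1-1/q}$. In the second group, which serves for $q>2$, put

$$A_I=\Big\{\sum_kr_{k,i_k}<0\Big\}\cap\{\varepsilon_I=1\},\qquad\sigma_{k,i}=\frac{4K}{\mathbb E|\Sigma|}\,r_{k,i},$$

where $\Sigma$ is a sum of $K$ independent signs. Since $\mathbb E\Sigma^2=K$ and $\mathbb E\Sigma^4\le3K^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge(K/3)^{1/2}$. Hence $\|\sigma_{k,i}\|_\infty\le7K^{1/2}$. Orthogonality is clear in both groups, so (a) holds.

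Let $\mathcal A$ be the collection of the sets $A_I$ of all groups. Within a group, symmetry and independence show that $\int_{A_I}\sigma_{k,i}$ is $-1$ if $i=i_k$ and $0$ otherwise. The integral of $\sigma_{k,i}$ over a set from another group is $0$. Thus

$$\int_A\sigma_{k,i}\in\{0,-1\}\qquad\text{for all }A\in\mathcal A. \tag{4}$$

Each $A\in\mathcal A$ has the form $A'\cap\{\varepsilon=1\}$, where $A'$ has measure $1/2$. If $B$ is another member of $\mathcal A$, then $\varepsilon$ is independent of the pair $(A',B)$, so $A$ and $B$ differ on half of $A'$. Distinct members of $\mathcal A$ are therefore at distance at least $1/4$.

Define

$$S_*=\{V:\ \text{the section }V_t\text{ belongs to }\mathcal A\text{ for almost every }t\in[0,1]\},$$

and regard the $\sigma_{k,i}$ as functions on $[0,1]\times Z$. A convergent sequence in $S_*$ has a subsequence whose sections converge for almost every $t$. As $\mathcal A$ is $1/4$-separated, $S_*$ is closed.

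Given $V,W\in S_*$ and $\tau\in[0,1]$, choose $E_l\subset[0,1]$ with $\chi_{E_l}\to\tau$ in the $w^*$-topology. Let $U_l$ agree with $W$ on $E_l\times Z$ and with $V$ elsewhere. By Fubini's theorem this is a Morris sequence, and it lies in $S_*$. Hence $S_*$ is convex.

By (4), $\langle\sigma_{k,i},V\rangle\ge-1$, and $|\langle\sigma_{k,i},V-W\rangle|$ is at most the measure of $\{t:V_t\ne W_t\}$. This measure is at most $4\|V-W\|_1$, which proves (b). For (c) take $W_I=[0,1]\times A_I$. ∎

The point of the construction is that the constant in (b) does not grow with $K$, although $\|\sigma_{k,i}\|_\infty$ does.

Next we smooth the maximum of $K$ numbers. Smooth maxima are a familiar tool in lower bounds [2, 7]. The following nested form loses no logarithmic factor.

LEMMA 3.2. *There are convex $C^2$ functions $\Phi_K\colon\mathbb R^K\to\mathbb R$, whose gradients are probability vectors, such that*

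(a) *$t_k-(k-1)\le\Phi_K(t)\le\max_lt_l$ for each $k$;*

(b) *$\|\nabla\Phi_K(t)-\nabla\Phi_K(t')\|_1\le8\|t-t'\|_\infty^\alpha$ for $0<\alpha\le1$;*

(c) *if $t_k\ge t_l$ for all $l>k$, then $\Phi_K$ and the function $t\mapsto\Phi_k(t_1,\dots,t_k)$ have the same value and gradient at $t$.*

*Proof.* Let $\psi(z)=z-\tanh z$ for $z\ge0$ and $\psi(z)=0$ for $z\le0$. Then $\psi$ is $C^2$, and

$$(z-1)_+\le\psi(z)\le z_+,\qquad0\le\psi'\le1,\qquad0\le\psi''\le2(1-\psi').$$

Put $\Phi_1(t)=t$ and

$$\Phi_K(t)=t_1+\psi\big(\Phi_{K-1}(t_2,\dots,t_K)-t_1\big).$$

Then $\nabla\Phi_K=(1-\psi',\ \psi'\nabla\Phi_{K-1})$, so the assertion on gradients and (a) follow by induction. Moreover,

$$D^2\Phi_K[h,h']=\psi'\,D^2\Phi_{K-1}[h,h']+\psi''\,(D\Phi_{K-1}h-h_1)(D\Phi_{K-1}h'-h'_1).$$

By induction this form is positive semidefinite, and its absolute value is at most $8\psi'+8(1-\psi')=8$ when $\|h\|_\infty,\|h'\|_\infty\le1$. The left side of (b) is thus at most $\min\{2,8\|t-t'\|_\infty\}$, which gives (b).

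If $k=1$ in (c), the argument of $\psi$ is nonpositive by (a), so $\psi=\psi'=0$ there. The general case follows by induction on $k$. ∎

THEOREM 3.3 (Lower Bound). *Let $0<\alpha\le1$, $1\le q\le\infty$, $N\ge1$, and $\epsilon>0$. For every randomized method on $S_*$ with $N$ evaluations there is $F\in\mathcal F_{\alpha,q}(S_*)$ such that*

(i) *$F$ attains its minimum on $S_*$ and is the restriction of a differentiable, convex, $w^*$-continuous function on $L_\infty$, so that it is convex along every Morris sequence;*

(ii) *with probability at least $1-\epsilon$, the output $V$ satisfies*

$$\sup_{W\in S_*}\langle f_V,V-W\rangle\ \ge\ F(V)-\min_{S_*}F\ \ge\ 10^{-4}N^{-\alpha-\theta}. \tag{5}$$

*This remains true if the method may evaluate the extension in* (i) *at any $u$ with $0\le u\le1$.*

*Proof.* Let $K$ be the odd member of $\{N+1,N+2\}$, and take $\sigma_{k,i}$ from Lemma 3.1. For $I=(i_1,\dots,i_K)$ put

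$$t_k(u)=4K\langle\sigma_{k,i_k},u\rangle-k,\qquad F_I(u)=c\,\Phi_K(t(u)),\qquad c=\frac{K^{-1-\alpha-\theta}}{3584}.$$

This function is convex and $w^*$-continuous, with derivative

$$f_u=4Kc\sum_k\partial_k\Phi_K(t(u))\,\sigma_{k,i_k}.$$

Let $V,W\in S_*$ and $\delta=\|V-W\|_1$. By Lemmas 3.1(b) and 3.2(b),

$$\|t(V)-t(W)\|_\infty\le16K\delta,\qquad\|\nabla\Phi_K(t(V))-\nabla\Phi_K(t(W))\|_1\le128(K\delta)^\alpha.$$

By convexity, the remainder in (2) lies between $0$ and $c$ times the product of these two bounds. It is therefore at most $\delta^{1+\alpha}$. Also,

$$\|f_V-f_W\|_q\le4Kc\cdot128(K\delta)^\alpha\cdot7K^\theta=\delta^\alpha.$$

Hence $F_I\in\mathcal F_{\alpha,q}(S_*)$. Since $\Phi_K$ is nondecreasing in each variable, $W_I$ minimizes $F_I$ on $S_*$, and

$$F_I(W_I)\le-4Kc. \tag{6}$$

Now fix the seed, and choose $i_1,\dots,i_K$ independently and uniformly from $\{1,\dots,J\}$. Consider an auxiliary run in which the $k$th point $u_k$ is answered with the value and derivative of $c\,\Phi_k(t_1,\dots,t_k)$. The rules of the method are extended arbitrarily to answers that cannot otherwise occur. Let $u_{N+1}$ be the output. Then $u_k$ depends only on $i_1,\dots,i_{k-1}$.

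By Bessel's inequality, for each $l$ and each $0\le u\le1$, at most $J_0$ indices $i$ satisfy $|\langle\sigma_{l,i},u\rangle|>1/(8K)$. Here $J_0$ does not depend on $u$, $l$, or $J$. So, with probability at least $1-K^2J_0/J$,

$$|t_l(u_k)+l|\le\tfrac12\qquad\text{whenever }k\le N+1\text{ and }k\le l\le K. \tag{7}$$

If (7) holds, then $t_k(u_k)\ge t_l(u_k)$ for $l>k$. By Lemma 3.2(c), the auxiliary run is then the actual run on $F_I$. By Lemma 3.2(a),

$$F_I(u_{N+1})\ge c\,(t_{N+1}(u_{N+1})-N)\ge-2Kc.$$

In view of (6), the error is at least $2Kc=K^{-\alpha-\theta}/1792$. This is at least $10^{-4}N^{-\alpha-\theta}$, because $K\le3N$ and $\alpha+\theta\le3/2$.

Take $J\ge K^2J_0/\epsilon$ and average over the seed. For at least one $I$, the second inequality in (5) then holds with probability at least $1-\epsilon$. The first inequality follows from (2). ∎

*Remark* 3.4. For arbitrary $p$ and $m$, take $F_1=\dots=F_p=F_I$ and $G_j\equiv-1$. Then (P) has convex differentiable data, every member of $S_*$ is strictly feasible, and $D(W_I,0)=0$. Nevertheless, with probability at least $1-\epsilon$, the output has defect at least $10^{-4}N^{-\alpha-\theta}$ for all choices of $\lambda$ and $v$.

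We turn to the upper bound. Let $S$ be any nonempty convex subfamily. Let $T_0,\dots,T_m\in\mathcal F_{\alpha,q}(S)$ have tangent functions $\ell^j_V$, and put

$$\varphi=\max_j\tilde T_j\ \text{ on }\bar S,\qquad\rho(V)=\varphi(V)-\inf_{W\in S}\max_j\ell^j_V(W).$$

One evaluation at $V$ determines $\rho(V)$. By (2),

$$\varphi(V)-\inf_S\varphi\le\rho(V). \tag{8}$$

The next lemma is the usual conditional gradient estimate (cf. [10]), with Morris sequences in place of segments.

LEMMA 3.5. *For $N\ge2$, a deterministic method with $N$ evaluations finds and evaluates a set $V\in S$ with $\rho(V)\le72N^{-\alpha}$.*

*Proof.* Start from any $V_1\in S$, and let $\tau_k=3/(k+2)$. After the evaluation at $V_k$, the upper bound

$$\varphi(U)\le\max_j\ell^j_{V_k}(U)+\|U-V_k\|_1^{1+\alpha}\qquad(U\in S)$$

is known. Choose $W$ nearly attaining the infimum in $\rho(V_k)$. Then choose a term $V_{k+1}$ of a Morris sequence in $S$ for $(V_k,W,\tau_k)$ at which this bound is at most $\varphi(V_k)-\tau_k\rho(V_k)+2\tau_k^{1+\alpha}$.

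Put $e_k=\varphi(V_k)-\inf_S\varphi$. Using (8), we obtain for $k\le N$

$$(k+1)(k+2)e_{k+1}\le k(k+1)e_k-(k+1)\rho(V_k)+36N^{1-\alpha}.$$

Summing and using $e_1\le\rho(V_1)$ gives $\sum_{k=2}^N(k+1)\rho(V_k)\le36N^{2-\alpha}$. Since $\sum_{k=2}^N(k+1)\ge N^2/2$, it suffices to take the $V_k$, $2\le k\le N$, with least $\rho$. ∎

A faster method needs information about $\tilde F$ at points of $\bar S$ that are not sets. We obtain it from a random member of $S$ whose distribution serves a whole class of functions at once.

LEMMA 3.6. *Let $\mathcal D\subset L_1$ be convex and weakly compact, and let it contain the unit ball of $L_\infty$. Let $u\in\bar S$ and $\eta>0$. Suppose that $\|u-V_i\|_1<d_i$ for finitely many given sets $V_i$ and numbers $d_i$. Then there is a random member $U$ of $S$, taking finitely many values, such that*

(a) *$\|U-V_i\|_1<d_i$ for all $i$;*

(b) *$\mathbb E|\langle h,U-u\rangle|\le\eta$ for all $h\in\mathcal D$;*

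(c) *for every $F\in\mathcal F_{\alpha,q}(S)$ whose derivatives lie in $\mathcal D$,*

$$\mathbb E\big[\,|F(U)-\tilde F(u)|+|\ell_U(u)-\tilde F(u)|\,\big]\le\eta.$$

*Proof.* Let $S'$ consist of the members of $S$ that satisfy (a). By (1), $S'$ is a convex subfamily whose $w^*$-closure contains $u$. Put $b=\sup_{h\in\mathcal D}\|h\|_1\ge1$. Let $\mathcal J$ be the set of all families $(a_V,h_V)_{V\in S'}$ in $[-b,b]\times\mathcal D$ such that

$$a_W\le a_V+\langle h_V,W-V\rangle+\|W-V\|_1^{1+\alpha}\qquad(V,W\in S').$$

This set is convex. It is compact in the product topology when $\mathcal D$ has the weak topology.

Fix $\gamma>0$. We claim that for each family in $\mathcal J$, some $V\in S'$ satisfies $\langle h_V,V-u\rangle<\gamma$. Otherwise, for every $V\in S'$ there is $W\in S'$ with $\langle h_V,W-V\rangle<-\gamma/2$. Fix $\tau\in(0,1]$ with $\tau^\alpha\le\gamma/4$. Along a Morris sequence in $S'$ for $(V,W,\tau)$,

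$$\limsup_la_{U_l}\le a_V-\tau\gamma/2+\tau^{1+\alpha}\le a_V-\tau\gamma/4.$$

Thus $\inf a\le\inf a-\tau\gamma/4$, which is absurd.

By compactness, finitely many sets $W_1,\dots,W_d\in S'$ suffice in the claim for all of $\mathcal J$. The vectors $(\langle h_{W_i},W_i-u\rangle)_{i\le d}$ then form a convex set disjoint from $[\gamma,\infty)^d$. Separating these two sets, we obtain a probability distribution on $\{W_1,\dots,W_d\}$ such that

$$\mathbb E\langle h_U,U-u\rangle\le\gamma\qquad\text{for every family in }\mathcal J. \tag{9}$$

If $\|h\|_\infty\le1$, the family $a_V=\frac12\langle h,V-u\rangle^2$, $h_V=\langle h,V-u\rangle h$ belongs to $\mathcal J$. Hence $\mathbb E\langle h,U-u\rangle^2\le\gamma$. For $h\in\mathcal D$, truncation at a height $H$ gives

$$\mathbb E|\langle h,U-u\rangle|\le H\sqrt\gamma+\int_{|h|>H}|h|\,d\nu.$$

By the Dunford–Pettis theorem, $\mathcal D$ is uniformly integrable. We may therefore choose $H$, and then $\gamma\le\eta/5$, so that the right side is at most $\eta/5$ for all $h\in\mathcal D$. This proves (b).

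Let $F$ be as in (c). By (2) its oscillation is at most $b$, so after subtraction of a constant it defines a family in $\mathcal J$. By (9),

$$\mathbb E[F(U)-\ell_U(u)]\le\eta/5.$$

For each $V\in S$ we have $\ell_V(u)-F(U)\le\langle f_V,u-U\rangle$, whence $\mathbb E(\ell_V(u)-F(U))_+\le\eta/5$. Taking the supremum over $V$ gives

$$\mathbb E(\tilde F(u)-F(U))_+\le\eta/5.$$

Since $\ell_U(u)\le\tilde F(u)$, the last two displays yield $\mathbb E|\ell_U(u)-\tilde F(u)|\le2\eta/5$ and $\mathbb E|F(U)-\tilde F(u)|\le3\eta/5$. ∎

In the next two lemmas $1<q\le2$, and $r=1/\theta\ge2$ is the conjugate exponent. We spend one evaluation at an arbitrary $V^0\in S$. Let $\mathcal D$ be the sum of the unit ball of $L_q$ and the symmetric convex hull of the derivatives of the $T_j$ at $V^0$. This set is known to the method and satisfies the hypotheses of Lemma 3.6. By (3), it contains all derivatives of all the $T_j$.

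For $0<s\le1$ put

$$\varphi_s(u)=\inf_{w\in\bar S}\varphi((1-s)u+sw).$$

This function is convex on $\bar S$, and

$$|\varphi_s(u)-\varphi_s(u')|\le\sup_{h\in\mathcal D}|\langle h,u-u'\rangle|. \tag{10}$$

LEMMA 3.7. *Let $V\in S$, $0<s\le1$, $M\ge1$, and $\epsilon=48s^{1+\alpha}M^{-\alpha-\theta}$. With $M$ evaluations one can produce a random $V'\in S$, taking finitely many values, such that*

(a) *$\mathbb E\varphi(V')\le\varphi_s(V)+\epsilon$;*

(b) *some $x\in(1-s)V+s\bar S$ satisfies $|\langle h,\mathbb EV'-x\rangle|\le\epsilon$ for all $h\in\mathcal D$.*

*Proof.* For $w,w'\in\bar S$ let

$$B(w,w')=\|w\|_r^r-\|w'\|_r^r-\langle r(w')^{r-1},w-w'\rangle.$$

Taylor's formula for $t^r$ on $[0,\infty)$ gives $B(w,w')\ge\|w-w'\|_r^r$. Let $w_0$ minimize $\|w\|_r$ on $\bar S$. Then $B(w,w_0)\le1$ for all $w\in\bar S$. Put

$$z(w)=(1-s)V+sw,\qquad\tau_k=\frac2{k+1},\qquad a=24s^{1+\alpha}M^{1-\alpha},\qquad\beta=aM^{1-\theta}.$$

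Starting from $\Omega_0=V$, perform the following steps for $k=1,\dots,M$. Every draw uses Lemma 3.6 with the same small $\eta$.

1. Put $y_k=(1-\tau_k)\Omega_{k-1}+\tau_kz(w_{k-1})$. Draw $\Lambda_k$ for the point $y_k$, with $\|\Lambda_k-\Omega_{k-1}\|_1<3s\tau_k$.
2. Evaluate at $\Lambda_k$ and put $\ell_k=\max_j\ell^j_{\Lambda_k}$. Let $w_k$ minimize $2k\,\ell_k(z(w))+\beta B(w,w_{k-1})$ over $\bar S$.
3. Put $x_k=(1-\tau_k)\Omega_{k-1}+\tau_kz(w_k)$. Draw $\Omega_k$ for the point $x_k$, with $\|\Omega_k-\Omega_{k-1}\|_1<3s\tau_k$ and $\|\Omega_k-V\|_1<2s$.

The points $y_k$ and $x_k$ satisfy the required strict inequalities, since $\|z(w)-V\|_1\le s$ and $\|\Omega_{k-1}-V\|_1<2s$. The minima exist by $w^*$-compactness and lower semicontinuity. We take $V'=\Omega_M$.

Fix $j$, and let $h$ and $h'$ be the derivatives of $T_j$ at $\Omega_k$ and $\Lambda_k$. Let $\xi$ and $\xi'$ be the quantities inside the expectation in Lemma 3.6(c) for these two draws. Since $\ell^j_{\Omega_k}(y_k)\le\tilde T_j(y_k)$,

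$$\begin{aligned}
T_j(\Omega_k)&\le\ell^j_{\Omega_k}(x_k)+\xi\le\tilde T_j(y_k)+\langle h,x_k-y_k\rangle+\xi\\
&\le\ell^j_{\Lambda_k}(x_k)+\langle h-h',x_k-y_k\rangle+\xi+\xi'.
\end{aligned}$$

Here $\|h-h'\|_q\le(6s\tau_k)^\alpha$ by (3), and $x_k-y_k=s\tau_k(w_k-w_{k-1})$. Moreover $k(k+1)s\tau_k(6s\tau_k)^\alpha\le a$, the function $\ell_k$ is convex, and $\ell_k\le\varphi$. Taking the maximum over $j$, we get

$$k(k+1)\varphi(\Omega_k)\le(k-1)k\,\varphi(\Omega_{k-1})+2k\,\ell_k(z(w_k))+a\|w_k-w_{k-1}\|_r+k(k+1)\xi_k, \tag{11}$$

where $\xi_k\ge0$ and $\mathbb E\xi_k\le2(m+1)\eta$.

For $t\ge0$ we have $t\le M^{-\theta}+M^{1-\theta}t^r$. Hence

$$a\|w_k-w_{k-1}\|_r\le\beta/M+\beta B(w_k,w_{k-1}).$$

The first order condition for $w_k$ gives, for every $w\in\bar S$,

$$2k\,\ell_k(z(w_k))+\beta B(w_k,w_{k-1})\le2k\,\varphi(z(w))+\beta\,[B(w,w_{k-1})-B(w,w_k)].$$

Insert these inequalities in (11), sum over $k$, and take expectations. The result is

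$$\mathbb E\varphi(\Omega_M)\le\varphi(z(w))+\frac{2\beta}{M(M+1)}+2M(m+1)\eta.$$

As $2\beta/M^2=\epsilon$, assertion (a) holds for sufficiently small $\eta$.

For (b), put $\bar x_0=V$ and $\bar x_k=(1-\tau_k)\bar x_{k-1}+\tau_k\mathbb Ez(w_k)$. These points lie in $(1-s)V+s\bar S$. By Lemma 3.6(b) and induction, $|\langle h,\mathbb E\Omega_k-\bar x_k\rangle|\le k\eta$ for all $h\in\mathcal D$. Take $x=\bar x_M$ and $\eta\le\epsilon/M$. ∎

It remains to pass from a small error in $\varphi$ to a small value of $\rho$ without loss of order. In Hilbert space the analogous step can be made by repeated regularization [11]. We contract the domain instead. Contracted domains are used for a different purpose in [5].

LEMMA 3.8. *For $N\ge2$, a randomized method with $N$ evaluations finds and evaluates a set $V\in S$ with $\mathbb E\rho(V)\le C_\alpha N^{-\alpha-\theta}$, where $C_\alpha$ depends only on $\alpha$.*

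*Proof.* Write $\Delta_s(V)=(\varphi(V)-\varphi_s(V))/s$. By Lemma 2.3,

$$\varphi_s(V)\le(1-s)\varphi(V)+s\max_j\ell^j_V(W)+s^{1+\alpha}\qquad(W\in S).$$

Hence

$$\rho(V)\le\Delta_s(V)+s^\alpha. \tag{12}$$

Let $s\le1/2$, and take $V'$, $x$, and $\epsilon$ from Lemma 3.7. Convexity of $\bar S$ gives $(1-s)x+s\bar S\subset(1-2s)V+2s\bar S$. By Jensen's inequality and (10),

$$\mathbb E\varphi_s(V')\ge\varphi_s(\mathbb EV')\ge\varphi_s(x)-\epsilon\ge\varphi_{2s}(V)-\epsilon.$$

Convexity of $\varphi$ gives $\varphi_s(V)\le\frac12(\varphi(V)+\varphi_{2s}(V))$. Together with Lemma 3.7(a), these inequalities imply

$$\mathbb E\Delta_s(V')\le\Delta_{2s}(V)+2\epsilon/s. \tag{13}$$

For $s=1$ the function $\varphi_1$ is constant, and Lemma 3.7(a) gives $\mathbb E\Delta_1(V')\le\epsilon$.

Fix an integer $M\ge1$ and put $i_*=\lceil(3/(2\alpha))\log_2M\rceil$. For $i=0,\dots,i_*$, obtain $V^{i+1}$ from $V^i$ by Lemma 3.7, with $s=2^{-i}$ and $M_i=\lceil2^{-i\alpha/3}M\rceil$ evaluations. Evaluate and output $V=V^{i_*+1}$. Since $\alpha+\theta\le3/2$, (12) and (13) give

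$$\mathbb E\rho(V)\le2^{-i_*\alpha}+96\sum_{i=0}^{i_*}2^{-i\alpha}M_i^{-\alpha-\theta}\le\Big(1+\frac{96}{1-2^{-\alpha/2}}\Big)M^{-\alpha-\theta}.$$

The number of evaluations, including the one at $V^0$, is at most $i_*+3+M/(1-2^{-\alpha/3})$. This is at most $c_\alpha M$ for a constant $c_\alpha$. If $N\ge c_\alpha$, take $M=\lfloor N/c_\alpha\rfloor$. Otherwise use Lemma 3.5. ∎

THEOREM 3.9 (Upper Bound). *In problem* (P), *let $S$ be any nonempty convex subfamily, and let all components of $F$ and $G$ belong to $\mathcal F_{\alpha,q}(S)$, where $0<\alpha\le1$ and $1\le q\le\infty$. Fix $\lambda$ as in Definition* 2.4. *If $m>0$, suppose that a number $R$ is known such that $D(V^*,v^*)=0$ for some pair with $\sum v^*_j\le R$. If $m=0$, put $R=0$. Then for $N\ge2$ a randomized method with $N$ evaluations produces $V\in S$ and $v\in\mathbb R^m_+$ with*

$$\mathbb E\,D(V,v)\le C_\alpha(R+2)\,N^{-\alpha-\theta},$$

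*where $C_\alpha$ depends only on $\alpha$. For $q=1$ the method is deterministic.*

*Proof.* Put

$$T_0=\frac{\langle\lambda,F\rangle}{R+2},\qquad T_j=\frac{\langle\lambda,F\rangle+(R+1)G_j}{R+2}\quad(1\le j\le m).$$

These functions belong to $\mathcal F_{\alpha,q}(S)$. Obtain $V$ from Lemma 3.5 if $q=1$, and from Lemma 3.8 with the exponent $\min\{q,2\}$ if $q>1$. Put $e=(R+2)\rho(V)$. It suffices to find $v$ with $D(V,v)\le e$.

The image of $\bar S$ under $(\ell^0_V,\dots,\ell^m_V)$ is compact and convex. By separation, there is a probability vector $(\pi_0,\dots,\pi_m)$ with

$$\sum_j\pi_j\ell^j_V(W)\ge\varphi(V)-\rho(V)\qquad(W\in S).$$

It can be chosen from the evaluation at $V$. Put $v_j=(R+1)\pi_j$ for $j\ge1$, and let $\gamma=\max\{0,G_1(V),\dots,G_m(V)\}$. The last inequality becomes

$$\sup_{W\in S}\Big\langle\sum_j\lambda_jf^j_V+\sum_jv_jg^j_V,\,V-W\Big\rangle+\Big[(R+1)\gamma-\sum_jv_jG_j(V)\Big]\le e.$$

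Both summands are nonnegative, so the first two numbers in Definition 2.4 are at most $e$.

Suppose that $m>0$. From $D(V^*,v^*)=0$ and (2) we obtain

$$\langle\lambda,F(V)\rangle+R\gamma\ge\langle\lambda,F(V^*)\rangle.$$

Since $V^*$ is feasible, (8) gives

$$\langle\lambda,F(V)\rangle+(R+1)\gamma\le\langle\lambda,F(V^*)\rangle+e.$$

Thus $\gamma\le e$. ∎

Theorem 3.3, Remark 3.4, and Theorem 3.9 together give the exact order.

COROLLARY 3.10. *Fix $\alpha$, $q$, $p$, $m$, $\lambda$, and $R$. Let $E_N(S)$ be the infimum, over randomized methods with $N$ evaluations, of the supremum of the expected defect over the problems on $S$ described in Theorem* 3.9. *Then for $N\ge2$,*

$$10^{-4}N^{-\alpha-\theta}\le E_N(S_*)\le\sup_SE_N(S)\le C_\alpha(R+2)N^{-\alpha-\theta},$$

*where the supremum runs over all nonempty convex subfamilies of $\Gamma^n$.*

*Remark* 3.11. The corollary concerns the worst convex subfamily, and a particular subfamily may allow a faster rate. The distributions in Lemma 3.6 come from a compactness argument, so Theorem 3.9 bounds the number of evaluations but not the work done between them.
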